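# SECOND-ORDER SUFFICIENT CONDITIONS FOR STATE-CONSTRAINED ELLIPTIC PROBLEMS WITH NONLINEAR CONTROL: THE SHARP RANGE OF DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a monotone elliptic equation $Ay+f(x,y,u)=0$ in dimension $n$, with box constraints on the control and a pointwise state constraint $g(x,y)\le0$. We determine in which dimensions quadratic growth of the Hamiltonian and positivity of the second variation on the non-extended critical cone imply local quadratic growth of the cost. For $n\le3$, the usual smoothness assumptions suffice. For $n\ge4$, we also assume that $g_y\neq0$ on the contact set and that the control derivative of the cost integrand is bounded. The implication then holds for $n=4$ with measurable coefficients, for $n=5$ with continuous coefficients, and for every $n$ if $f=f_0(x,y)+f_1(x,u)$. Counterexamples with bilinear control show that it fails for $n=5$ with measurable coefficients and for $n\ge6$ with the Laplacian. Under analogous assumptions, nonlinear boundary control is covered for $n=3$ in Lipschitz domains, and for $n=4$ with continuous coefficients and a $C^1$ boundary; there the implication fails for $n\ge5$.

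**Key words.** optimal control, semilinear elliptic equations, pointwise state constraints, second-order sufficient conditions, strong local minima, critical dimension

**AMS subject classifications.** 49K20, 35J61, 90C48

## 1. Introduction

In this paper, we extend the second-order sufficiency theorem of Casas, de los Reyes, and Tröltzsch [5, Theorem 4.1] to equations that are nonlinear in the control, and we find the exact range of dimensions in which the extension is true.

The theorem of [5] concerns the equation $Ay+f(x,y)=u$ in dimension $n\le3$. Besides a Legendre condition, it asks only for positivity of the second variation on the critical cone. The earlier result [10] required coercivity on an enlarged cone. Two features of the problem are essential in [5]. First, controls in $L^2$ generate continuous states. Second, the control enters additively, so that the possibly unbounded adjoint state never multiplies a second derivative involving the control.

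The elliptic theory was continued in [8], and in [9] for sparse controls. For parabolic equations, where the first feature is lost already for $n=2$, dimensions two and three were reached by Krumbiegel and Rehberg [19] and by Casas, Mateos, and Rösch [6]. Both papers return to coercivity on extended cones, as does the recent work [4] on reaction-diffusion systems. For elliptic Neumann control, the account of the literature in [4] records only the planar case. Second-order conditions for a bilinear problem with Dirac measures in the adjoint equation, but without state constraints, are given in [22]. We know of no published result that decides how far the restrictions of [5] are inherent in the problem.

We consider $Ay+f(x,y,u)=0$. For $n\le3$, our theorem needs no structural assumption. For $n\ge4$, we assume that $g_y\ne0$ on the contact set and that the control derivative of the cost integrand is bounded, and we prove the theorem when

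$$n<4+2\theta+2\sigma. \tag{1.1}$$

Here $\theta\in(0,1]$ is a Hölder exponent for solutions of the linear equation at the contact set. The exponent $\sigma\ge0$ measures how weakly state and control are coupled there. The value $\sigma=0$ is always allowed, and for the equation of [5] every $\sigma$ is allowed. For each triple $(n,\theta,\sigma)$ that violates (1.1), we give a counterexample. The theorem also permits the multiplier to depend on the critical direction, and it yields a strong local minimum if the Hamiltonian grows quadratically on the whole control interval.

The bound (1.1) comes from the mixed term $\int\varphi f_{yu}hz\,dx$ of the second variation, where $\varphi$ is the adjoint state and $z$ the linearized state. Suppose that the multiplier is a Dirac measure at the origin. For a critical direction we have $z(0)=0$, so $\varphi z$ behaves like $|x|^{2-n+\theta}$. This is square integrable precisely when $n<4+2\theta$. Our main tool, Lemma 5.2, establishes this gain for arbitrary measures and for directions that are only approximately critical.

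We borrow several ideas. The cone and the argument by contradiction come from [5]. Quadratic growth of the Hamiltonian as a criterion for strong minima is used in [1] for elliptic problems without state constraints and, with families of multipliers, in [2] for ordinary differential equations. The sign of the singularities of the adjoint state was exploited for regularity purposes in [3, 7]. Lemma 5.1 rests on the 3G inequality of potential theory [12], and the operator in Section 6 is of the type introduced by Meyers [20] and Serrin [23].

We do not claim that our conditions are necessary. Necessary conditions may involve the curvature of the feasible set; cf. [11]. Parabolic equations are not treated.

Sections 2 and 3 contain the setting and the first-order analysis. The theorem is proved in Sections 4 and 5, its sharpness in Section 6, and the results on boundary control in Section 7.

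## 2. Problem statement

Let $\Omega\subset\mathbb R^n$ be a bounded domain with Lipschitz boundary $\Gamma$. Let $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ be uniformly elliptic, with $a_{ij}\in L^\infty(\Omega)$. The state $y_u$ solves

$$Ay+f(x,y,u)=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{2.1}$$

and the control problem is

$$
(\mathrm P)\quad\begin{cases}\min J(u)=\displaystyle\int_\Omega L(x,y_u(x),u(x))\,dx,\\ \alpha\le u\le\beta\ \text{ a.e. in }\Omega,\qquad g(x,y_u(x))\le0\ \ \forall x\in K.\end{cases}
$$

Here $\alpha\le\beta$ belong to $L^\infty(\Omega)$ and $K\subset\bar\Omega$ is compact. We fix $p=2$ if $n\le3$ and $p>n/2$ if $n\ge4$. The norm of $L^q(\Omega)$ is written $\|\cdot\|_q$. The following assumptions hold throughout.

**(A1)** $f$ and $L$ are measurable in $x$ and of class $C^2$ in $(y,u)$. On bounded sets of $(y,u)$, their second derivatives are bounded and Lipschitz continuous, uniformly in $x$.

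**(A2)** $f(\cdot,0,0)\in L^p(\Omega)$ and $L(\cdot,0,0)\in L^1(\Omega)$. On bounded sets of $(y,u)$, $|f_y|+|f_u|$ is bounded by a constant and $|L_y|+|L_u|$ by a function in $L^p(\Omega)$. Moreover, $f_y(x,y,t)\ge0$ for $y\in\mathbb R$ and $t\in[\alpha(x),\beta(x)]$.

**(A3)** $g$, $g_y$, and $g_{yy}$ are continuous on $K\times\mathbb R$, and $g(x,0)<0$ on $K\cap\Gamma$.

By the classical theory [16, 24], each control between $\alpha$ and $\beta$ has a unique state in $H_0^1(\Omega)\cap C(\bar\Omega)$, and these states are uniformly bounded.

We fix a feasible control $\bar u$ with state $\bar y$. A bar over a function means evaluation along $(\bar y,\bar u)$. We also fix $\rho\in(0,\infty]$ and put

$$U(x)=\{t\in[\alpha(x),\beta(x)]:|t-\bar u(x)|\le\rho\},\qquad \mathcal U_\rho=\{u\text{ feasible}:u(x)\in U(x)\text{ a.e.}\}.$$

The contact set $K_0=\{x\in K:g(x,\bar y(x))=0\}$ is a compact subset of $\Omega$. Let $d(x)=\min\{1,\operatorname{dist}(x,K_0)\}$. The next three assumptions are needed for (P) only if $n\ge4$.

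**(A4)** $\bar g_y\ne0$ at every point of $K_0$, and $\bar L_u\in L^\infty(\Omega)$.

**(A5)** There are $\theta\in(0,1]$, $C>0$, and $0<r_0<\operatorname{dist}(K_0,\Gamma)$ with the following property. If $s\in K_0$, $0<r\le r_0$, and $w$ is a bounded weak solution of $Aw=F$ in $B_r(s)$ with $F$ bounded, then

$$|w(x)-w(s)|\le C\Big(\frac{|x-s|}{r}\Big)^\theta\big(\|w\|_{L^\infty(B_r(s))}+r\|F\|_{L^\infty(B_r(s))}\big)\qquad\forall x\in B_r(s).$$

**(A6)** There are $\sigma\ge0$ and $C>0$ such that, for a.e. $x$ and all $t\in U(x)$,

$$|f_y(x,\bar y,t)-\bar f_y|\le C\big(|f(x,\bar y,t)-\bar f|+d(x)^\sigma|t-\bar u|\big).$$

**Remark 2.1.** Assumptions (A5) and (A6) only serve to name two exponents. By the De Giorgi–Nash theorem [16, Theorem 8.22], (A5) always holds with some $\theta>0$. It holds with every $\theta<1$ if the $a_{ij}$ are continuous near $K_0$ [18, Chapter 3]. Assumption (A6) always holds with $\sigma=0$. The first part of (A4) follows from the linearized Slater condition [5, (3.5)].

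Put $c=\bar f_y\ge0$, and let $SF\in H_0^1(\Omega)$ be the solution of $Az+cz=F$. The operator $S$ is compact in $L^2(\Omega)$ and from $L^p(\Omega)$ to $C(\bar\Omega)$. For $n\ge3$, we write

$$R(x,\xi)=|x-\xi|^{2-n},\qquad RF(x)=\int_\Omega R(x,\xi)F(\xi)\,d\xi,\qquad R\nu(x)=\int R(x,s)\,d\nu(s).$$

**Lemma 2.2.** *Let $n\ge4$ and let (A5) hold. Then $SF(x)=\int_\Omega G(x,\xi)F(\xi)\,d\xi$ for a.e. $x$ if $F\in L^2(\Omega)$, and for every $x\in\Omega$ if $F$ is bounded. For $x,\xi\in\Omega$ and $s\in K_0$, the kernel satisfies*

$$|G(x,\xi)|\le CR(x,\xi),\qquad G(s,\xi)\ge C^{-1}R(s,\xi)-C, \tag{2.2}$$

$$|G(x,\xi)-G(s,\xi)|\le C\frac{|x-s|^\theta}{|s-\xi|^\theta}R(s,\xi)\quad\text{if }|x-s|\le\tfrac12|s-\xi|. \tag{2.3}$$

*Proof.* By [17], the Green function $G_0$ of $A$ satisfies $0\le G_0\le CR$, and $G_0(x,\xi)\ge C^{-1}R(x,\xi)$ when $|x-\xi|\le\frac12\operatorname{dist}(\xi,\Gamma)$. The maximum principle gives $0\le G\le G_0$ for the Green function $G$ of $A+c$. Furthermore,

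$$G_0(x,\xi)-G(x,\xi)=\int_\Omega G_0(x,\zeta)c(\zeta)G(\zeta,\xi)\,d\zeta\le C|x-\xi|^{5/2-n}.$$

This proves (2.2).

Let $r=\min\{r_0,\frac34|s-\xi|\}$, which is comparable to $|s-\xi|$. In $B_r(s)$, the function $w=G(\cdot,\xi)$ solves $Aw=-cw$ and is bounded by $CR(s,\xi)$. Hence (A5) gives (2.3) for $|x-s|<r$. For $|x-s|\ge r$, (2.3) follows from (2.2). ∎

## 3. First-order optimality conditions

The Hamiltonian is $H(x,y,u,\varphi)=L(x,y,u)-\varphi f(x,y,u)$. Let $\mu$ be a finite nonnegative Borel measure on $K_0$. Its adjoint state $\varphi=\varphi_\mu$ solves $A^*\varphi+c\varphi=\bar L_y+\bar g_y\mu$, $\varphi|_\Gamma=0$, in the usual sense of transposition:

$$\int_\Omega\varphi F\,dx=\int_\Omega\bar L_y\,SF\,dx+\int_K\bar g_y\,SF\,d\mu\qquad\forall F\in L^\infty(\Omega). \tag{3.1}$$

It belongs to $W_0^{1,q}(\Omega)$ for $q<n/(n-1)$ [24]. In particular, $\varphi\in L^{5/2}(\Omega)$ if $n\le3$. The Hamiltonian is always evaluated at this $\varphi$. We call $\mu$ a *multiplier* if

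$$\bar H_u(x)(t-\bar u(x))\ge0\qquad\forall t\in[\alpha(x),\beta(x)],\ \text{ for a.e. }x. \tag{3.2}$$

For $u\in\mathcal U_\rho$, we use the notation

$$v=u-\bar u,\qquad\eta=y_u-\bar y,\qquad[f]=f(\cdot,\bar y,u)-f(\cdot,\bar y,\bar u).$$

The increments $[L]$, $[H]$, $[f_y]$, and $[H_y]$ are defined in the same way. Constants $C$ may depend on $\mu$, but not on $u$.

With $c_u=\int_0^1f_y(\cdot,\bar y+t\eta,u)\,dt\ge0$, we have $A\eta+c_u\eta=-[f]$. The maximum principle gives $|\eta|\le A^{-1}|[f]|$. Hence

$$\|\eta\|_2\le C\|v\|_2,\qquad\|\eta\|_\infty\le C\|v\|_p,\qquad\text{and}\quad|\eta|\le CR|[f]|\ \text{ if }n\ge4. \tag{3.3}$$

The same equation can be written as

$$\eta=SF_u,\qquad F_u=-[f]-(c_u-c)\eta,\qquad\text{where }|c_u-c|\le|[f_y]|+C|\eta|. \tag{3.4}$$

Since $H_{uu}$ may be unbounded, we avoid a Taylor expansion in the control and use the following identity.

**Lemma 3.1.** *Let $\mu$ be a multiplier and $u\in\mathcal U_\rho$. Put*

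$$\gamma_\mu(u)=\int_\Omega[H]\,dx+\int_K|g(x,y_u)|\,d\mu.$$

*Then*

$$J(u)-J(\bar u)=\gamma_\mu(u)+\int_\Omega\Big([H_y]\eta+\frac12a_u\eta^2\Big)dx+\frac12\int_Kb_u\eta^2\,d\mu, \tag{3.5}$$

*where $a_u=2\int_0^1(1-t)H_{yy}(\cdot,\bar y+t\eta,u,\varphi)\,dt$ and $b_u=2\int_0^1(1-t)g_{yy}(\cdot,\bar y+t\eta)\,dt$.*

*Proof.* We have $f(\cdot,y_u,u)-\bar f=c\eta-F_u$ and $\bar H_y=\bar L_y-c\varphi$. Thus (3.1) with $F=F_u$ yields

$$J(u)-J(\bar u)=\int_\Omega\big(H(x,y_u,u,\varphi)-\bar H-\bar H_y\eta\big)dx-\int_K\bar g_y\eta\,d\mu.$$

The first integrand equals $[H]+[H_y]\eta+\frac12a_u\eta^2$. On $K_0$, feasibility gives $-\bar g_y\eta=|g(\cdot,y_u)|+\frac12b_u\eta^2$. ∎

**Lemma 3.2.** *Let $n\ge4$, let (A4) hold, and put $W=1+R\mu\in L^1(\Omega)$. Then*

$$C^{-1}W\le1+|\varphi|\le CW\qquad\text{a.e. in }\Omega. \tag{3.6}$$

*Proof.* The sets $K_\pm=\{s\in K_0:\pm\bar g_y(s)>0\}$ are disjoint and compact, and they cover $K_0$. By (3.1), $\varphi=\varphi_0+\varphi_+-\varphi_-$, where

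$$\varphi_0(\xi)=\int_\Omega G(x,\xi)\bar L_y(x)\,dx,\qquad\varphi_\pm(\xi)=\int_{K_\pm}G(s,\xi)|\bar g_y(s)|\,d\mu(s).$$

The function $\varphi_0$ is bounded because $p>n/2$. With $W_\pm=R(\mu|_{K_\pm})$, (2.2) gives $C^{-1}W_\pm-C\le\varphi_\pm\le CW_\pm$. Since $K_+$ and $K_-$ have positive distance, $\min\{W_+,W_-\}$ is bounded. This implies (3.6). ∎

## 4. Second-order optimality conditions

For $h\in L^2(\Omega)$, the linearized state is $z_h=-S(\bar f_uh)$. Let $\mathcal M$ be the set of finite nonnegative measures $\nu$ on $K_0$, with the additional requirement $R\nu\in L^2(\Omega)$ if $n\ge4$. The *critical cone* $C_\mu$ consists of all $h\in L^2(\Omega)$ such that

$$h\ge0\text{ where }\bar u=\alpha,\qquad h\le0\text{ where }\bar u=\beta,\qquad h=0\text{ where }\bar H_u\ne0, \tag{4.1}$$

$$\int_K\bar g_yz_h\,d\nu\le0\qquad\forall\nu\in\mathcal M, \tag{4.2}$$

$$\bar g_yz_h=0\qquad\mu\text{-a.e.} \tag{4.3}$$

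If $n\le3$, then $z_h$ is continuous, (4.2) says that $\bar g_yz_h\le0$ on $K_0$, and $C_\mu$ is the cone of [5].

If $n\ge4$, we assume (A4) and take $z_h(x)=-\int_\Omega G(x,\xi)\bar f_uh\,d\xi$ wherever this integral converges absolutely. By Fubini's theorem, it does so $\nu$-a.e. for every $\nu\in\mathcal M$. Moreover, (4.1) implies $\varphi\bar f_u=\bar L_u$ on $\{h\ne0\}$. Hence, by (A4) and (3.6),

$$W|\bar f_uh|\le C|h|. \tag{4.4}$$

The integral therefore also converges $\mu$-a.e., and (4.2) and (4.3) are meaningful.

The second variation is

$$Q_\mu(h)=\int_\Omega\bar H_{uu}h^2\,dx+Q_\mu^0(h),$$

$$Q^0_\mu(h)=\int_\Omega\big(2\bar H_{yu}hz_h+\bar H_{yy}z_h^2\big)dx+\int_K\bar g_{yy}z_h^2\,d\mu.$$

**Theorem 4.1.** *Assume (A1)–(A3). If $n\ge4$, assume also (A4)–(A6) with $n<4+2\theta+2\sigma$. Let $\Lambda$ be a nonempty set of multipliers. Suppose that for each $\mu\in\Lambda$ there is $\omega>0$ with*

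$$H(x,\bar y,t,\varphi_\mu)-H(x,\bar y,\bar u,\varphi_\mu)\ge\omega|t-\bar u(x)|^2\qquad\forall t\in U(x),\ \text{ for a.e. }x, \tag{4.5}$$

*and that*

$$\text{for every nonzero }h\in\bigcap_{\mu\in\Lambda}C_\mu\ \text{ there is }\mu\in\Lambda\text{ with }Q_\mu(h)>0. \tag{4.6}$$

*Then there are $\varepsilon>0$ and $\delta>0$ such that*

$$J(\bar u)+\frac\delta2\|u-\bar u\|_2^2\le J(u)\qquad\text{for all }u\in\mathcal U_\rho\text{ with }\|y_u-\bar y\|_\infty<\varepsilon. \tag{4.7}$$

By (4.5), $\bar H_{uu}\ge2\omega$ on the set $Z=\{\bar H_u=0,\ \alpha<\beta\}$, and critical directions vanish outside $Z$. Together with Lemma 4.3 below, this shows that $Q_\mu$ is well defined on $C_\mu$, with values in $(-\infty,\infty]$.

**Remark 4.2.** Let $f$ be affine in $u$, so that $H_{uu}=L_{uu}$. The Legendre condition of [5] requires $\bar L_{uu}\ge\omega_0>0$ on $\{|\bar H_u|\le\tau\}$ for some $\tau>0$. By (3.2) and Taylor's formula, the left side of (4.5) is then at least $(\omega_0/2-C\rho)|t-\bar u|^2$ on that set, and at least $(\tau/\rho-C)|t-\bar u|^2$ elsewhere. So (4.5) holds for small $\rho$. In view of (3.3), Theorem 4.1 with $\Lambda=\{\mu\}$ contains [5, Theorem 4.1].

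If in addition $L_{uu}\ge\omega_0>0$ everywhere, then (4.5) holds with $\rho=\infty$, and (4.7) restricts only the distance between the states. This contains [5, Theorem 4.3].

For the rest of this section, the assumptions of Theorem 4.1 are in force. Notice that (4.5) gives

$$[H]\ge\omega v^2,\qquad\omega\|v\|_2^2\le\gamma_\mu(u). \tag{4.8}$$

The next lemma shows that the remainder in (3.5) cannot concentrate at the singularities of $\varphi$. It is proved in Section 5.

**Lemma 4.3.** *Let $\mu\in\Lambda$. There are $C,\kappa,\varepsilon_0>0$ such that, for all $u\in\mathcal U_\rho$ with $\|\eta\|_\infty\le\varepsilon_0$ and all measurable $B\subset\Omega$,*

$$\int_B\big(|[H_y]\eta|+(1+|\varphi|)\eta^2\big)dx\le C\big(|B|^\kappa+\|\eta\|_\infty\big)\gamma_\mu(u). \tag{4.9}$$

*If $n\ge4$, then also $\bar g_y\eta\le0$ on $K_0$, and*

$$\int_K|\eta|\,d\mu\le C\gamma_\mu(u),\qquad\int_BW|F_u|\,dx\le C\big(\gamma_\mu(u)+|B|^{1/2}\gamma_\mu(u)^{1/2}\big). \tag{4.10}$$

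*In all dimensions, $\bar H_{yu}hz_h$ and $\bar H_{yy}z_h^2$ are integrable for every $h\in C_\mu$.*

**Lemma 4.4.** *Let $\mu\in\Lambda$, $u_k\in\mathcal U_\rho$, and $0<\tau_k\to0$. Suppose that*

$$\|y_{u_k}-\bar y\|_\infty\to0,\qquad\gamma_\mu(u_k)\le C\tau_k^2,\qquad h_k:=\frac{u_k-\bar u}{\tau_k}\rightharpoonup h\ \text{ in }L^2(\Omega).$$

*Then $h\in C_\mu$, and*

$$\lim_{k\to\infty}\frac{J(u_k)-J(\bar u)-\gamma_\mu(u_k)}{\tau_k^2}=\frac12Q_\mu^0(h), \tag{4.11}$$

$$\liminf_{k\to\infty}\frac{\gamma_\mu(u_k)}{\tau_k^2}\ge\frac12\int_\Omega\bar H_{uu}h^2\,dx. \tag{4.12}$$

*Proof.* An index $k$ marks the quantities associated with $u_k$. Put $\Omega_M=\{|\varphi|\le M\}$, and note that $v_k\to0$ in $L^2(\Omega)$. We repeatedly use the following elementary fact: if $\chi_k$ is bounded in $L^\infty$ and tends to $\chi$ in measure, and if $w_k\rightharpoonup w$ in $L^2$, then $\chi_kw_k\rightharpoonup\chi w$ in $L^2$.

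*Step 1: convergence of the states.* We have

$$[f]_k/\tau_k=h_k\int_0^1f_u(\cdot,\bar y,\bar u+tv_k)\,dt\rightharpoonup\bar f_uh.$$

By (3.3), $\eta_k/\tau_k$ is bounded in $L^2(\Omega)$, while $c_k-c$ is uniformly bounded and tends to zero in measure. Therefore (3.4) and the compactness of $S$ give

$$F_k/\tau_k\rightharpoonup-\bar f_uh,\qquad\eta_k/\tau_k\to z_h\qquad\text{in }L^2(\Omega). \tag{4.13}$$

If $n\le3$, the second convergence is uniform.

*Step 2: $h$ satisfies (4.1).* The sign conditions pass to weak limits. On $\Omega_M$, (3.2) and Taylor's formula give $0\le\bar H_uv_k\le[H]_k+C_Mv_k^2$. Hence

$$\int_{\Omega_M}|\bar H_uh_k|\,dx\le C_M\tau_k.$$

Since $\bar H_u\in L^2(\Omega_M)$, weak lower semicontinuity yields $\bar H_uh=0$ on $\Omega_M$, for every $M$.

*Step 3: $h$ satisfies (4.2) and (4.3).* If $n\le3$, then $g(\cdot,y_{u_k})/\tau_k\to\bar g_yz_h$ uniformly on $K_0$. These functions are nonpositive and their norms in $L^1(\mu)$ are $O(\tau_k)$. This proves both conditions.

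Let $n\ge4$ and $\nu\in\mathcal M$. The function $\psi_\nu=\int G(s,\cdot)\bar g_y(s)\,d\nu(s)$ lies in $L^2(\Omega)$. By Lemma 4.3 and (4.13),

$$0\ge\int_K\bar g_y\frac{\eta_k}{\tau_k}\,d\nu=\int_\Omega\psi_\nu\frac{F_k}{\tau_k}\,dx\longrightarrow-\int_\Omega\psi_\nu\bar f_uh\,dx=\int_K\bar g_yz_h\,d\nu.$$

This is (4.2). Next, let $\psi=\int G(s,\cdot)\operatorname{sign}z_h(s)\,d\mu(s)$. Then $|\psi|\le CW$, and (4.10) gives

$$\int_\Omega\psi\frac{F_k}{\tau_k}\,dx=\int_K\frac{\eta_k}{\tau_k}\operatorname{sign}z_h\,d\mu=O(\tau_k),\qquad\int_{\Omega\setminus\Omega_M}\frac{|\psi F_k|}{\tau_k}\,dx\le C\big(\tau_k+|\Omega\setminus\Omega_M|^{1/2}\big).$$

By (3.6), $\psi$ is bounded on $\Omega_M$. Hence (4.13) implies

$$\Big|\int_{\Omega_M}\psi\bar f_uh\,dx\Big|\le C|\Omega\setminus\Omega_M|^{1/2}.$$

By (4.4), we may let $M\to\infty$. We obtain $\int_K|z_h|\,d\mu=-\int_\Omega\psi\bar f_uh\,dx=0$. Thus $h\in C_\mu$.

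*Step 4: proof of (4.11).* On $\Omega_M$, we have $[H_y]_k/\tau_k\rightharpoonup\bar H_{yu}h$ in $L^2$, and $a_k\to\bar H_{yy}$ boundedly in measure. With (4.13), this gives

$$\frac1{\tau_k^2}\int_{\Omega_M}\Big([H_y]_k\eta_k+\frac12a_k\eta_k^2\Big)dx\longrightarrow\int_{\Omega_M}\Big(\bar H_{yu}hz_h+\frac12\bar H_{yy}z_h^2\Big)dx.$$

By (4.9), the corresponding expression over $\Omega\setminus\Omega_M$ has modulus at most $C(|\Omega\setminus\Omega_M|^\kappa+\|\eta_k\|_\infty)$. The limit integrand is integrable, so the convergence holds with $\Omega$ in place of $\Omega_M$.

It remains to show that $\tau_k^{-2}\int_Kb_k\eta_k^2\,d\mu\to\int_K\bar g_{yy}z_h^2\,d\mu$. For $n\le3$, this follows from uniform convergence. For $n\ge4$, the left side is $O(\|\eta_k\|_\infty)$ by (4.10), and the right side is zero by Step 3. Now (3.5) yields (4.11).

*Step 5: proof of (4.12).* Let $\chi_k$ be the characteristic function of $\{|v_k|\le\tau_k^{1/2}\}$. By Chebyshev's inequality, $\chi_k\to1$ in measure, so $\chi_kh_k\rightharpoonup h$. Since $[H]_k\ge0$, Taylor's formula on $Z\cap\Omega_M$ gives

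$$\frac{\gamma_\mu(u_k)}{\tau_k^2}\ge\int_{Z\cap\Omega_M}\Big(\frac12\bar H_{uu}-C_M\tau_k^{1/2}\Big)(\chi_kh_k)^2\,dx.$$

On this set, $\bar H_{uu}$ is positive and bounded. Hence the lower limit is at least $\frac12\int_{Z\cap\Omega_M}\bar H_{uu}h^2\,dx$. Monotone convergence as $M\to\infty$ proves (4.12). ∎

*Proof of Theorem 4.1.* Fix $\mu_0\in\Lambda$. By (4.8), it suffices to find $\varepsilon,\delta'>0$ such that $J(u)-J(\bar u)\ge\delta'\gamma_{\mu_0}(u)$ for the controls in (4.7). If this is impossible, there are $u_k\in\mathcal U_\rho$ with

$$\|\eta_k\|_\infty<\frac1k,\qquad J(u_k)-J(\bar u)<\frac{\tau_k^2}k,\qquad\text{where }\tau_k^2=\gamma_{\mu_0}(u_k). \tag{4.14}$$

Clearly $u_k\ne\bar u$, so $\tau_k>0$. Since $\varphi_\mu\in L^1(\Omega)$, (3.5) shows that $J(u_k)-J(\bar u)-\gamma_\mu(u_k)\to0$ for each $\mu\in\Lambda$. Taking $\mu=\mu_0$ and using (4.14), we get $\tau_k\to0$ and $J(u_k)\to J(\bar u)$. Consequently, $\gamma_\mu(u_k)\to0$ for each $\mu\in\Lambda$.

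By (4.8), we may assume that $v_k/\tau_k\rightharpoonup h$ in $L^2(\Omega)$. If $h$ were zero, (4.11) for $\mu_0$ would give $(J(u_k)-J(\bar u))/\tau_k^2\to1$, contrary to (4.14). Hence $h\ne0$.

We claim that $\gamma_\mu(u_k)=O(\tau_k^2)$ for each $\mu\in\Lambda$. Otherwise, $\tilde\tau_k=\gamma_\mu(u_k)^{1/2}$ satisfies $\tau_k/\tilde\tau_k\to0$ along a subsequence, and then $v_k/\tilde\tau_k\to0$ in $L^2(\Omega)$. Lemma 4.4, applied with $\mu$ and $\tilde\tau_k$, gives $(J(u_k)-J(\bar u))/\tilde\tau_k^2\to1$. This again contradicts (4.14).

Thus Lemma 4.4 applies with $\tau_k$ to every $\mu\in\Lambda$. It gives $h\in C_\mu$ and

$$\frac12Q_\mu(h)\le\liminf_{k\to\infty}\frac{J(u_k)-J(\bar u)}{\tau_k^2}\le0\qquad\forall\mu\in\Lambda.$$

This contradicts (4.6). ∎

The most useful cases can be stated without the exponents.

**Theorem 4.5.** *Assume (A1)–(A3), and (A4) if $n\ge4$. Let (4.5) and (4.6) hold for a nonempty set of multipliers. Then (4.7) holds in each of the following cases:*

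1. *$n\le4$;*
2. *$n=5$, and the $a_{ij}$ are continuous near $K_0$;*
3. *$n$ is arbitrary, and $f=f_0(x,y)+f_1(x,u)$;*
4. *$n$ is arbitrary, $|\bar f_u|$ is bounded away from zero near $K_0$, and $\rho$ is sufficiently small.*

*Proof.* In cases 1 and 2, take $\sigma=0$ and use Remark 2.1, with $\theta>1/2$ in case 2. In case 3, the left side of (A6) vanishes. In case 4, $|t-\bar u|\le C|f(x,\bar y,t)-\bar f|$ near $K_0$, and $d$ is bounded away from zero elsewhere. So in cases 3 and 4, (A6) holds for every $\sigma$. ∎

## 5. Weighted estimates and proof of Lemma 4.3

In the next two lemmas, $n\ge4$ and $W=1+R\mu$. The letter $B$ denotes an arbitrary measurable subset of $\Omega$, and $\kappa$ denotes a positive exponent that may decrease from line to line. We use the elementary bound

$$\sup_x\int_B|x-\xi|^{-\lambda}\,d\xi\le C|B|^{1-\lambda/n}\qquad(0\le\lambda<n). \tag{5.1}$$

**Lemma 5.1.** *For measurable $F\ge0$,*

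$$\int_BW\,RF\,dx\le C|B|^\kappa\int_\Omega WF\,dx,\qquad\int_BW(RF)^2\,dx\le C|B|^\kappa\int_\Omega WF^2\,dx.$$

*Both estimates also hold with $W$ replaced by $1$.*

*Proof.* At least one of $|x-\xi|$ and $|x-s|$ is no smaller than $|s-\xi|/2$. Hence

$$R(x,\xi)R(x,s)\le2^{n-2}R(s,\xi)\big(R(x,\xi)+R(x,s)\big).$$

Integrating over $x\in B$ and with respect to $d\mu(s)$, and using (5.1), we obtain

$$\int_BR(x,\xi)W(x)\,dx\le C|B|^\kappa W(\xi).$$

Fubini's theorem gives the first estimate. The second follows from it, because $(RF)^2\le R1\cdot R(F^2)\le CR(F^2)$. The last assertion is the case $\mu=0$. ∎

The following lemma is the only place where the upper bound on $n$ is used.

**Lemma 5.2.** *Assume (A5) and $n<4+2\theta+2\sigma$. Let $F$ be measurable with $W|F|\le q_1+q_2$, where $0\le q_1\in L^1(\Omega)$ and $0\le q_2\in L^2(\Omega)$. Put $z=\int_\Omega G(\cdot,\xi)F(\xi)\,d\xi$. Then $d^\sigma W|z|\le r_1+r_2$ for some nonnegative functions $r_1,r_2$ that satisfy, for all $B$,*

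$$\|r_1\|_{L^1(B)}\le C|B|^\kappa\Big(\|q_1\|_1+\int_K|z|\,d\mu\Big),\qquad\|r_2\|_{L^2(B)}\le C|B|^\kappa\|q_2\|_2.$$

*Proof.* Split $F=F_1+F_2$ with $W|F_i|\le q_i$, and split $z=z_1+z_2$ accordingly. Since $WF_i\in L^1(\Omega)$, the integrals defining $z_i$ converge absolutely a.e. and $\mu$-a.e. Put

$$r_1=W|z_1|+R(|z_2|\mu),$$

$$r_2(x)=|z_2(x)|+d(x)^\sigma\int_KR(x,s)|z_2(x)-z_2(s)|\,d\mu(s).$$

As $d\le1$, we have $d^\sigma W|z|\le r_1+r_2$. Fubini's theorem gives $\int_K|z_1|\,d\mu\le C\|q_1\|_1$, so

$$\int_K|z_2|\,d\mu\le\int_K|z|\,d\mu+C\|q_1\|_1.$$

The bound for $r_1$ now follows from Lemma 5.1 and (5.1).

Let $\lambda=\max\{n-2-\theta-\sigma,0\}$. The assumption on $n$ means that $2\lambda<n$. We claim that, for $s\in K_0$,

$$d(x)^\sigma R(x,s)|G(x,\xi)-G(s,\xi)|\le CR(s,\xi)\Big(R(x,\xi)+|x-s|^{-\lambda}|x-\xi|^{-\theta}\Big). \tag{5.2}$$

If $|x-s|\le|s-\xi|/2$, this follows from (2.3), because $d(x)\le|x-s|$ and $|x-\xi|\le\frac32|s-\xi|$. Otherwise, $|s-\xi|\le2|x-s|$ and $|x-\xi|\le3|x-s|$. Then $R(x,s)\le C\min\{R(s,\xi),R(x,\xi)\}$, and (2.2) bounds the left side of (5.2) by $CR(s,\xi)R(x,\xi)$.

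For a.e. $\xi$, define the measure

$$dP_\xi(s)=\frac{R(s,\xi)}{W(\xi)}\,d\mu(s).$$

Its mass is at most one. Multiply (5.2) by $|F_2(\xi)|\le q_2(\xi)/W(\xi)$ and integrate in $\xi$ and $s$. This gives $r_2\le C(Rq_2+T)$, where

$$T(x)=\int_\Omega\int_K|x-\xi|^{-\theta}|x-s|^{-\lambda}q_2(\xi)\,dP_\xi(s)\,d\xi.$$

The term $Rq_2$ is covered by Lemma 5.1 with weight $1$. Since $2\theta<n$, the Cauchy–Schwarz inequality and (5.1) yield

$$T(x)^2\le C\int_\Omega\int_K|x-s|^{-2\lambda}q_2(\xi)^2\,dP_\xi(s)\,d\xi.$$

Integration over $x\in B$ gives $\|T\|_{L^2(B)}^2\le C|B|^{1-2\lambda/n}\|q_2\|_2^2$. ∎

*Proof of Lemma 4.3.* Write $\gamma=\gamma_\mu(u)$.

If $n\le3$, then $\|\eta\|_\infty\le C\|v\|_2$ and $|[H_y]|\le C(1+|\varphi|)|v|$. The left side of (4.9) is therefore at most $C\|1+|\varphi|\|_{L^2(B)}\|v\|_2^2$. Since $\varphi\in L^{5/2}(\Omega)$, (4.8) gives (4.9). The integrability statement holds because $z_h$ is bounded. From now on, let $n\ge4$.

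*Step 1: the state on the contact set.* By (A3) and (A4), if $\varepsilon_0$ is small, then on $K_0$ the function $g(\cdot,y_u)$ equals $\bar g_y\eta$ times a factor in $[\frac12,2]$. This gives $\bar g_y\eta\le0$ on $K_0$ and the first estimate in (4.10).

*Step 2: the Hamiltonian controls the weighted increments.* We have

$$\varphi[f]=[L]-[H],\qquad|[L]|+|[f]|\le C|v|,$$

where the bound for $[L]$ uses (A4). By (3.6) and (A6), it follows that

$$W|[f]|\le C\big([H]+|v|\big),\qquad W|[f_y]|\le C\big([H]+|v|+d^\sigma W|v|\big). \tag{5.3}$$

Since $v$ is uniformly bounded, the first inequality and (4.8) give $W[f]^2\le C[H]$. Hence (3.3) and Lemma 5.1 imply

$$\int_BW\eta^2\,dx\le C|B|^\kappa\gamma. \tag{5.4}$$

*Step 3: the mixed term.* Put $X(B)=\int_Bd^\sigma W|\eta v|\,dx$, which is finite. By (3.4) and (5.3), $W|F_u|\le q_1+q_2$ with

$$q_1=C\big([H]+d^\sigma W|\eta v|+W\eta^2\big),\qquad q_2=C|v|.$$

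Here $\|q_1\|_1\le C(\gamma+X(\Omega))$ and $\|q_2\|_2\le C\gamma^{1/2}$. We apply Lemma 5.2 to $z=\eta$ and use Step 1:

$$X(B)\le\|v\|_\infty\|r_1\|_{L^1(B)}+\|v\|_2\|r_2\|_{L^2(B)}\le C_1|B|^\kappa\big(\gamma+X(\Omega)\big).$$

Choose $M$, independently of $u$, such that $C_1|\{W>M\}|^\kappa\le\frac12$. By (3.3) and (4.8),

$$X(\{W\le M\})\le M\|\eta\|_2\|v\|_2\le CM\gamma.$$

Adding the estimates on $\{W>M\}$ and $\{W\le M\}$ and absorbing $X(\Omega)/2$, we find $X(\Omega)\le C\gamma$. Therefore

$$X(B)\le C|B|^\kappa\gamma,\qquad\|q_1\|_1\le C\gamma. \tag{5.5}$$

This proves the second estimate in (4.10). By (3.6) and (5.3),

$$|[H_y]\eta|\le C\big([H]\,\|\eta\|_\infty+|\eta v|+d^\sigma W|\eta v|\big).$$

Now (4.9) follows from (5.4), (5.5), and the Cauchy–Schwarz inequality for the term $|\eta v|$.

*Step 4: integrability on the cone.* Let $h\in C_\mu$. By (4.4) and Lemma 5.1, $Wz_h^2\in L^1(\Omega)$. Thus $\bar H_{yy}z_h^2$ is integrable. Since $z_h=0$ $\mu$-a.e., Lemma 5.2 with $q_1=0$ and $q_2=C|h|$ gives $d^\sigma Wz_h\in L^2(\Omega)$.

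Dividing (A6) by $|t-\bar u|$ and letting $t\to\bar u$, we obtain $|\bar f_{yu}|\le C(|\bar f_u|+d^\sigma)$ on $\{\alpha<\beta\}$. With (4.4), this gives $|\bar H_{yu}h|\le C(1+d^\sigma W)|h|$. Hence $\bar H_{yu}hz_h$ is integrable. ∎

## 6. Sharpness of the bound on the dimension

When (1.1) fails, the remaining hypotheses do not even imply local optimality.

**Theorem 6.1.** *Let $0<\theta\le1$, $\sigma\ge0$, and $n\ge4+2\theta+2\sigma$. There are a problem (P), a feasible control $\bar u$, and a multiplier $\mu$ such that:*

1. *(A1)–(A6) hold with these exponents, and the linearized Slater condition holds;*
2. *(4.5) holds with $\rho=\infty$, and $Q_\mu(h)=\|h\|_2^2$ on $C_\mu$;*
3. *$\bar u$ is not a local minimizer in the sense of $L^\infty(\Omega)$.*

*If $\theta=1$, the operator is $A=-\Delta$.*

For $\sigma=0$, the choices $\theta=\frac12$ and $\theta=1$ show that the dimensions in cases 1 and 2 of Theorem 4.5 cannot be increased.

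*Proof. Step 1: the operator.* Let $\Omega=B_2(0)$ and $b=\theta(\theta+n-2)/(n-1)$. Take the coefficient matrix $bI+(1-b)xx^T/|x|^2$. In polar coordinates,

$$A=-\partial_r^2-\frac{n-1}r\partial_r-\frac b{r^2}\Delta_{S^{n-1}}.$$

An $H^1$ solution of $Aw=0$ in a ball centered at the origin is an orthogonal series $\sum_j|x|^{\theta_j}Y_j(x/|x|)$. Here $Y_j$ is a spherical harmonic of degree $j$, and $\theta_j\ge0$ solves $\theta_j(\theta_j+n-2)=bj(j+n-2)$. Thus $\theta_0=0$ and $\theta_j\ge\theta_1=\theta$ for $j\ge1$.

Let $\Phi(r)$ be the root mean square deviation of $w$ from its mean on $B_r(0)$. The series gives $\Phi(r/2)\le2^{-\theta}\Phi(r)$. If instead $Aw=F$, we subtract the solution with zero boundary values on $B_r(0)$, which is bounded by $r^2\|F\|_\infty/(2n)$. This gives

$$\Phi(r/2)\le2^{-\theta}\Phi(r)+Cr^2\|F\|_\infty.$$

Since $\theta<2$, iteration yields $\Phi(r')\le C(r'/r)^\theta(\Phi(r)+r^2\|F\|_\infty)$ for $r'\le r$. The local maximum estimate [16, Theorem 8.17] now gives (A5) at the origin.

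*Step 2: the problem.* Let $K=\{0\}$, $g(x,y)=y$, $D=B_1(0)$, and $\Sigma=\Omega\setminus D$. Since $A$ acts on spherical means as $-\Delta$ does, its Green function with pole $0$ is

$$\varphi(x)=c_n(|x|^{2-n}-2^{2-n}),\qquad c_n>0.$$

Define

$$
\begin{aligned}
&f=|x|^\sigma uy,&&L=\tfrac12u^2+|x|^2u,&&[\alpha,\beta]=[0,1]&&\text{on }D,\\
&f=-u,&&L=\tfrac12u^2-\varphi(x)u,&&[\alpha,\beta]=[-1,1]&&\text{on }\Sigma.
\end{aligned}
$$

Take $\bar u=0$, so that $\bar y=0$ and $J(\bar u)=0$. Assumptions (A1)–(A6) hold, and $\mu=\delta_0$ has the adjoint state $\varphi$. The Hamiltonian at $y=0$ equals $\frac12u^2+|x|^2u$ on $D$ and $\frac12u^2$ on $\Sigma$. Hence $\mu$ is a multiplier and (4.5) holds with $\rho=\infty$.

Critical directions vanish on $D$, because $\bar H_u>0$ a.e. there. Moreover, $\bar H_{yu}=0$ on $\Sigma$ and $\bar H_{yy}=0$ on $\Omega$. Thus $Q_\mu(h)=\|h\|_2^2$ on $C_\mu$.

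Choose a smooth radial function $z_0$ with compact support in $\Omega$ that equals one on $D$. Put $z_1=z_0|x|^{\theta-1}x_1$ and $w_i=Az_i$ for $i=0,1$. The functions $w_i$ are bounded and vanish on $D$. For small $\varepsilon>0$, the control $-\varepsilon w_0$ satisfies the bounds, and its linearized state equals $-\varepsilon$ at the origin. This is the linearized Slater condition.

*Step 3: feasible perturbations.* Let $v\ge0$ be supported in $D$, with $\|v\|_\infty$ small. Let $y_i\in H_0^1(\Omega)$ solve $(A+|x|^\sigma v)y_i=w_i$. By the maximum principle,

$$\|y_i-z_i\|_\infty+\|A(y_i-z_i)\|_\infty\le C\|v\|_\infty.$$

In particular, $s=-y_1(0)/y_0(0)$ is $O(\|v\|_\infty)$. For small $t>0$, the control

$$u=v+t(w_1+sw_0)$$

has the state $y=t(y_1+sy_0)$. Since $y(0)=0$, it is feasible. The identity $0=y(0)=\int_\Sigma\varphi u\,dx-\int_D\varphi|x|^\sigma vy\,dx$ gives

$$J(u)=\frac12\|u\|_2^2+\int_D\big(|x|^2-\varphi|x|^\sigma y\big)v\,dx. \tag{6.1}$$

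The function $e=y/t-z_1$ vanishes at the origin and satisfies $\|e\|_\infty+\|Ae\|_\infty\le C\|v\|_\infty$. By Step 1,

$$|e(x)|\le C\|v\|_\infty|x|^\theta. \tag{6.2}$$

On $D'=\{x\in D:x_1>|x|/2\}$, we therefore have $y\ge t|x|^\theta/4$ once $\|v\|_\infty$ is small. Since $n\ge4+2\theta+2\sigma$, there is $c_*>0$, independent of $t$ and $v$, such that

$$\varphi|x|^\sigma y\ge c_*t|x|^{2-n+\theta+\sigma}\ge c_*t|x|^{-n/2}\qquad\text{on }D'. \tag{6.3}$$

*Step 4: decrease of the cost.* Fix $2/(n+4)<a'<a<2/n$. Choose

$$v=c_*t|x|^{-n/2}\ \text{ on }D'\cap\{t^a<|x|<t^{a'}\},\qquad v=0\ \text{ elsewhere}.$$

As $t\to0$, we have, with a constant $c'>0$,

$$\|v\|_\infty\le c_*t^{1-an/2}\to0,\qquad\|v\|_2^2=c't^2\log\frac1t,\qquad\int_D|x|^2v\,dx\le Ct^{1+a'(n+4)/2}\le Ct^2.$$

From (6.1) and (6.3), we conclude that

$$J(u)\le Ct^2-\frac12\|v\|_2^2<0=J(\bar u)$$

for small $t$, while $\|u\|_\infty\to0$. ∎

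## 7. Elliptic boundary control

### 7.1. Problem statement

Let $n\ge3$, and consider

$$Ay+f^\Omega(x,y)=0\ \text{ in }\Omega,\qquad\partial_\nu y+f^\Gamma(x,y,u)=0\ \text{ on }\Gamma,$$

where $\partial_\nu$ is the conormal derivative. The control problem is

$$
(\mathrm{PB})\quad\begin{cases}\min J(u)=\displaystyle\int_\Omega L^\Omega(x,y_u)\,dx+\int_\Gamma L^\Gamma(x,y_u,u)\,ds,\\ \alpha\le u\le\beta\ \text{ a.e. on }\Gamma,\qquad g(x,y_u(x))\le0\ \ \forall x\in K.\end{cases}
$$

This includes control of the Robin coefficient.

Let $m$ be the sum of Lebesgue measure on $\Omega$ and surface measure on $\Gamma$. We combine the data into functions $f$ and $L$ defined for $x\in\bar\Omega$, and we put $\alpha=\beta=u=0$ in $\Omega$. The previous definitions then apply with $(\bar\Omega,m)$ in place of $(\Omega,dx)$ and $H^1(\Omega)$ in place of $H_0^1(\Omega)$. We always use the versions given for $n\ge4$. An equation $Az+cz=F$ now includes the boundary condition $\partial_\nu z+cz=F$. In (A5), balls are intersected with $\bar\Omega$, and $r_0>0$ is unrestricted. We replace (A1)–(A3) by the following assumption.

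**(A7)** (A1)–(A3) hold with $p=\infty$ and without the condition on $K\cap\Gamma$. There is a nonzero, nonnegative $c_0\in L^\infty(m)$ such that $f_y(x,y,t)\ge c_0(x)$ for $y\in\mathbb R$ and $t\in[\alpha(x),\beta(x)]$.

The states are again continuous and uniformly bounded. The contact set may now meet $\Gamma$. By flattening and reflection, (A5) always holds with some $\theta>0$; see [21]. It holds with every $\theta<1$ if, near $K_0$, the $a_{ij}$ are continuous and $\Gamma$ is of class $C^1$. This follows from Morrey's embedding and the $W^{1,q}$ estimates, $q<\infty$, for the conormal problem [15].

### 7.2. Second-order sufficient optimality conditions

**Theorem 7.1.** *Let $n\ge3$, and assume (A4)–(A7) with $n<3+2\theta+2\sigma$. If a nonempty set of multipliers satisfies (4.5) and (4.6), then there are $\varepsilon,\delta>0$ such that*

$$J(\bar u)+\frac\delta2\|u-\bar u\|_{L^2(\Gamma)}^2\le J(u)\qquad\text{for all }u\in\mathcal U_\rho\text{ with }\|y_u-\bar y\|_\infty<\varepsilon.$$

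*Suitable exponents $\theta$ and $\sigma$ exist in each of the following cases:*

1. *$n=3$;*
2. *$n=4$, and near $K_0$ the $a_{ij}$ are continuous and $\Gamma$ is of class $C^1$;*
3. *$n\ge3$ is arbitrary, and $f^\Gamma=f_0(x,y)+f_1(x,u)$.*

*Proof.* The arguments for $n\ge4$ in Sections 3–5 depend on the boundary condition and the underlying measure only through four facts:

- the compactness of $S$ in $L^2$;
- the kernel representation and bounds of Lemma 2.2;
- the comparison estimates (3.3);
- the integral bound (5.1).

We verify these for $m$. Compactness follows from the compact embedding of $H^1(\Omega)$ in $L^2(m)$.

Since $m(B_r(x))\le Cr^{n-1}$, (5.1) becomes

$$\sup_x\int_B|x-\xi|^{-\lambda}\,dm(\xi)\le C\,m(B)^{1-\lambda/(n-1)}\qquad(0\le\lambda<n-1).$$

This bound is applied with the exponents $n-2$, $2\theta$, and $2\max\{n-2-\theta-\sigma,0\}$. After slightly decreasing $\theta$, we may assume $\theta<1$. All three exponents are then below $n-1$.

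For the kernel, we use the Green function $G_a$ of $A$ with the boundary condition $\partial_\nu z+az=0$, where $a>0$ is a small constant. It is continuous up to $\Gamma$ away from the diagonal [14, Theorem 5.6], and it satisfies $C^{-1}R\le G_a\le CR$ [13, Theorem 1.1, (1.4)]. Let $S_a$ be the corresponding solution operator, and let $b$ denote multiplication by $a1_\Gamma-c$. The identities $S=S_a+S_abS=S_a+SbS_a$ give

$$S=\sum_{j=0}^{2l-1}(S_ab)^jS_a+(S_ab)^lS(bS_a)^l.$$

By the growth bound for $m$, composition with $R$ turns a kernel of size $|x-\xi|^{-\lambda}$, $0\le\lambda\le n-2$, into one of size at most $C|x-\xi|^{-\max\{\lambda-1/2,0\}}$. For large $l$, the last term therefore has a bounded kernel. Thus $S$ has a kernel

$$G(x,\xi)=G_a(x,\xi)+O(|x-\xi|^{5/2-n}),$$

which proves (2.2). Estimate (2.3) follows from (A5) as before.

Finally, $c_u\ge c_0$. The maximum principle gives $|\eta|\le\tilde S|[f]|$, where $\tilde S$ is the solution operator with potential $c_0$. The preceding argument bounds its kernel by $CR$, and this yields (3.3).

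For the three listed cases, take $\sigma=0$ and any admissible $\theta$ in case 1, $\sigma=0$ and $\theta>1/2$ in case 2, and $\sigma$ large in case 3. ∎

### 7.3. Sharpness

**Theorem 7.2.** *For every $n\ge5$, there is a problem (PB) with $A=-\Delta$ and with $\Gamma$ flat near $K_0$, such that (A4)–(A7), (4.5), and (4.6) hold, but $\bar u$ is not a local minimizer in the sense of $L^\infty(\Gamma)$.*

*Proof.* Let $\Omega=\{|x|<1,\ x_n>0\}$. Let $D$ be the flat part of $\Gamma$ and $\Sigma$ the spherical part. Put $f^\Omega=L^\Omega=0$, $f^\Gamma=uy$ on $D$, and $f^\Gamma=y-u$ on $\Sigma$. Define $K$, $g$, $L^\Gamma$, $\alpha$, and $\beta$ as in Step 2 of Section 6, now with

$$\varphi=c_n(|x|^{2-n}+n-3).$$

For a suitable $c_n>0$, this is the adjoint state for $\bar u=0$ and $\mu=\delta_0$. As before, (4.5) holds and $Q_\mu(h)=\|h\|^2_{L^2(\Gamma)}$ on $C_\mu$.

Take $z_0=1$ and $z_1=x_1$. They are generated by the controls $w_0=1$ and $w_1=2x_1$ on $\Sigma$, extended by zero on $D$. Fix $2/(n+3)<a'<a<2/(n-1)$, and let

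$$v=c_*t|x|^{-(n-1)/2}\ \text{ on }D'\cap\{t^a<|x|<t^{a'}\},\qquad v=0\ \text{ elsewhere}.$$

Then $\|v\|_\infty\to0$ as $t\to0$. Step 3 of Section 6, with $v$ as Robin coefficient on $D$, produces a feasible control $u$. It satisfies (6.1) with $\sigma=0$ and surface integrals.

Estimate (6.2) holds for every $\theta<1$. If $\theta$ is close enough to one, then on the support of $v$,

$$|e(x)|\le Ct^{1-a(n-1)/2-a(1-\theta)}|x|=o(1)|x|.$$

Hence $y\ge t|x|/4$ there for small $t$. Since $n\ge5$, the choice $c_*=c_n/4$ gives $\varphi y\ge v$ on the support of $v$. Also $\int_D|x|^2v\,ds\le Ct^2$. Therefore, with some $c'>0$,

$$J(u)\le Ct^2-\frac12\|v\|^2_{L^2(\Gamma)}=Ct^2-c't^2\log\frac1t<0=J(\bar u)$$

for small $t$, while $\|u\|_{L^\infty(\Gamma)}\to0$. ∎
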